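\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\Con}{\operatorname{Con}}

\title[Separation of tangency branches]{Sharp bounds for the separation of tangency branches in semi-algebraic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The existence theorems of Lee, Lee and Ph\d{a}m rest on finitely many functions of the radius, which are monotone and do not cross once the radius is large enough. We determine how large it must be. Fix the number $n\ge2$ of variables. Let the graph of the objective and the constraint set be described by a sufficiently large fixed number of integer polynomials, of degree at most $d$ in these variables, of bounded degree in the value, and of height at most $H\ge2^d$. For large $d$, the logarithm of the worst-case radius has exact order $d^{2\nu}\log H$, where $\nu=\max\{n-1,2n-6\}$. This order occurs for locally Lipschitz objectives. Absorbing the constraint into the objective lowers it to $d^{2n-2}\log H$, which is sharp already for polynomials on $\R^n$. With unrestricted height, the largest number of distinct limits of the functions has exact order $d^\nu$. The upper bounds on the radius concern monotonicity and crossings of values, not the topological triviality of the tangency variety.
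\end{abstract}

\maketitle

\section{Introduction}

Whether a problem with an unbounded feasible set has a solution depends on the behaviour of its objective at infinity. Tangency varieties reduce this behaviour to that of finitely many functions of one variable.

In 2008, H\`a and Ph\d{a}m \cite{HP} used tangencies to compute the infimum of a polynomial. Ph\d{a}m \cite{Pham} later used them to characterize boundedness, attainment and coercivity in polynomial optimization.

In 2023, Lee, Lee and Ph\d{a}m \cite{LLP} extended these characterizations to a lower semi-continuous semi-algebraic function $f$ on a closed semi-algebraic set $S$. They consider the points $x$ at which
$$0\in\partial f(x)+N(x;S)+\R x.$$
Under a qualification condition, and beyond some radius $R$, the values of $f$ at such points of norm $t$ are given by functions $f_1(t),\dots,f_p(t)$. These are constant or strictly monotone, and they do not cross. Their limits $\lambda_k$ and the critical values form a finite list whose least element is the optimal value. Neither $R$ nor the length of the list is estimated there.

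Related quantities have been estimated for polynomial data of degree $d$ and height $H$, with $n$ fixed. A generic problem has $O(d^n)$ critical points \cite{NR}. A nonzero minimum on a compact component is at least $(dH)^{-O(d^n)}$ in absolute value \cite{JPT}, and unattained infima are treated in \cite{ET}. Explicit balls meeting every component of a semi-algebraic set are given in \cite{BR}. The usual extremal examples are chains $x_i=x_{i+1}^d$, as in \cite{Kollar}, and they reach exponents of order at most $d^n$. In the nonsmooth case, critical values are finite in number \cite{BDLS}, and an unspecified bound holds for the critical points of generic linear perturbations \cite{DL}. We know of no earlier sharp estimate for $R$ or for the list in \cite{LLP}.

\subsection*{Contributions}
Fix $n\ge2$ and put
$$\nu:=\max\{n-1,\ 2n-6\}.$$
We consider problems described by a fixed, sufficiently large number of integer polynomials of degree at most $d$ in $x$, bounded degree in the value of $f$, and height at most $H$ (Definition~\ref{class}). For large $d$ we prove the following.
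\begin{itemize}
\item For $H\ge2^d$, the worst-case radius beyond which the functions are monotone and do not cross is $H^{\Theta(d^{2\nu})}$. For $n\ge5$ this is $H^{\Theta(d^{4n-12})}$.
\item Replacing $(f,S)$ by $(f+\delta_S,\R^n)$ improves this radius to $H^{\Theta(d^{2n-2})}$. That order is attained by a polynomial whose global minimizers on spheres still jump at this distance.
\item With $H$ unrestricted, the largest number of distinct $\lambda_k$ is $\Theta(d^\nu)$, and the largest number of critical values is $\Theta(d^{\max\{n,2n-4\}})$.
\end{itemize}
All lower bounds are attained with $f$ locally Lipschitz, so the qualification conditions of \cite{LLP} hold. The lower bounds on the radius apply to every $R$ that can be used in \cite{LLP}. That paper also enlarges $R$ to apply Hardt's triviality theorem, and we give no upper bound for that step.

The exponent is doubled twice. First, two functions may behave like $t^{1/D}$ and $t^{1/(D+1)}$, and a factor $H$ between them is made up only at $t=H^{D(D+1)}$. Second, the subgradient and the normal in $\partial f(x)+N(x;S)$ are limits along different sequences. The same coordinates can therefore carry one chain of powers for $f$ and another for $S$.

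Section~\ref{S2} collects the tools. Section~\ref{S3} places the tangency values on a plane curve of controlled degree and height, and gives the basic construction. The theorems are proved in Section~\ref{S4} and illustrated in Section~\ref{S5}.

\section{Preliminaries}\label{S2}

We write $\Sp_t$ for the sphere of radius $t$ about the origin, $\delta_S$ for the indicator function of $S$, and $\|F\|_1$ for the sum of the absolute values of the coefficients of a polynomial $F$. The letters $c,C$ denote positive constants that depend only on $n$ and on the integer $s$ of Definition~\ref{class}. Varieties are defined over $\Q$, \emph{irreducible} means irreducible over $\Q$, and points are complex.

\subsection{Normals and subdifferentials}

We denote the limiting normal cone by $N(x;S)$ and the limiting subdifferential by $\partial f(x)$; see \cite{RW}. If $v\in\partial f(x)$, then $(v,-1)$ is a limit of regular normals to the epigraph at points of the graph \cite[Theorem 8.9]{RW}. Hence
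\begin{equation}\label{graph}
v\in\partial f(x)\quad\Longrightarrow\quad(v,-1)\in N\big((x,f(x));\gph f\big).
\end{equation}

For a nonconstant $G\in\Z[z_1,\dots,z_\ell]$, let $B_G\subset\C^\ell\times\PP^{\ell-1}$ be the closure of the graph of $z\mapsto[\nabla G(z)]$. It is irreducible of dimension $\ell$, and it is a component of the set $\{(z,[\xi])\mid\xi\wedge\nabla G(z)=0\}$. The variety
$$\Lambda_G:=B_G\cap\{G=0\}$$
has pure dimension $\ell-1$.

The next lemma uses the classical penalty proof of the multiplier rule \cite{McShane}.

\begin{lemma}\label{normal}
Let $X\subset\R^\ell$ be described by sign conditions on finitely many nonconstant integer polynomials. If $0\ne v\in N(z;X)$, then $(z,[v])\in\Lambda_G$, where $G$ is the sum of the squares of some of these polynomials.
\end{lemma}

\begin{proof}
The finitely many sets $\Lambda_G$ are closed, so we may assume that $v$ is a regular normal. Let $G$ be the sum of the squares of the polynomials that vanish at $z$. There is at least one, since $z$ is not an interior point. Near $z$, the real zeros of $G$ lie in $X$.

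Given $\delta>0$, choose $0<\rho<\delta$ such that $\langle v,z'-z\rangle\le\delta\|z'-z\|$ whenever $G(z')=0$ and $\|z'-z\|\le\rho$. Let $z_j$ minimize
$$jG(z')-\langle v,z'-z\rangle+\tfrac{2\delta}{\rho}\|z'-z\|^2$$
over $\|z'-z\|\le\rho$. The minimum is at most $0$. So every cluster point of $(z_j)$ is a zero of $G$ within distance $\rho/2$ of $z$. For large $j$, the point $z_j$ is therefore interior, and $\|j\nabla G(z_j)-v\|\le4\delta$. Let $\delta\to0$.
\end{proof}

For an irreducible $Z\subsetneq\C^\ell$, the conormal variety $\Con(Z)$ is the closure of the set of pairs $(z,[\xi])$ with $z$ a smooth point of $Z$ and $\xi$ vanishing on $T_zZ$. It is irreducible of dimension $\ell-1$. The following fact is known (see \cite{HMS}); we recall its proof.

\begin{lemma}\label{isotropy}
The form $\xi\cdot dz$ vanishes on a dense open subset of every irreducible $A\subset\Lambda_G$. Consequently $A\subset\Con(Z)$, where $Z$ is the image of $A$ in $\C^\ell$, and equality holds if $\dim A=\ell-1$.
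\end{lemma}

\begin{proof}
Take a resolution of $B_G$ on which $\{G=0\}$ is a union of smooth divisors. The pullback $\omega$ of $\xi\cdot dz$ is locally a holomorphic form, defined up to a unit, and $\omega\wedge dG=0$. Near a general point of one of the divisors we have $G=t^a$ for a local coordinate $t$. Thus $\omega\wedge dt=0$, and $\omega$ vanishes on the divisor. Since $A$ is dominated by a subvariety of one of the divisors, both assertions follow from generic smoothness.
\end{proof}

\subsection{Degrees and heights}

Let $X$ be a cycle of pure dimension $r$ in $\mathbf P=\prod_i\PP^{n_i}$. We use its mixed degrees $\deg_bX$, $|b|=r$, and its canonical mixed heights $\widehat h_a(X)$, $|a|=r+1$. The following properties are in \cite[Sections 1 and 2]{DKS}.
\begin{itemize}
\item They are additive in $X$, and nonnegative if $X$ is effective. The heights of $\mathbf P$ vanish.
\item Let $X$ be irreducible, and let $F$ be an integer form of multidegree $(d_i)$ that does not vanish on $X$. Then
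\begin{align*}
\deg_b(X\cdot\operatorname{div}F)&=\textstyle\sum_i d_i\deg_{b+e_i}X,\\
\widehat h_a(X\cdot\operatorname{div}F)&\le\textstyle\sum_i d_i\,\widehat h_{a+e_i}(X)+\log\|F\|_1\,\deg_aX .
\end{align*}
\item Pushing an effective cycle forward to a subproduct does not increase the degrees and heights indexed by the remaining factors.
\item If $Q$ is a primitive integer form on $\PP^1\times\PP^1$, then $\widehat h_{(1,1)}(\operatorname{div}Q)$ is its logarithmic Mahler measure $m(Q)$.
\end{itemize}

Fix integers $d,H\ge2$ and put $\tau:=d+\log H$. Give each factor of $\mathbf P$ a weight $w_i\in\{1,d\}$, and set
$$\size X:=\sum_b w^b\deg_bX+\frac1\tau\sum_a w^a\,\widehat h_a(X).$$
In particular $\size\mathbf P=\prod_iw_i^{n_i}$. The size of a locally closed variety is that of its closure. Call $F$ \emph{moderate} if $d_i\le Cw_i$ for all $i$ and $\log\|F\|_1\le C\tau$. Call it \emph{small} if it involves only factors of weight $d$, and its degrees and coefficients are at most $C$. Below, $\dim\mathbf P\le C$.

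\begin{lemma}\label{size}
Let $X\subset\mathbf P$ be irreducible.
\begin{enumerate}
\item[(i)] The components of the intersection of $X$ with the zero set of any family of moderate forms have total size at most $C\size X$.
\item[(ii)] For a family of small forms, the components of codimension $j$ in $X$ have total size at most $Cd^{-j}\size X$.
\item[(iii)] Suppose that $\mathbf P$ has two factors $\PP^1$, with coordinates $T$ of weight $d$ and $y$ of weight $1$. If $X$ projects onto the curve defined by a primitive irreducible $Q\in\Z[T,y]$, then
$$\deg_yQ\le\frac Cd\size X,\qquad\deg_TQ\le C\size X,\qquad m(Q)\le\frac{C\tau}d\size X.$$
\end{enumerate}
\end{lemma}

\begin{proof}
By the formulas above, a proper intersection with a moderate form multiplies the size by at most $C$. For a small form the factor is at most $C/d$, because $\tau\ge d$. Cut $X$ by a form of the family that does not vanish on it, and repeat with each resulting component. A component of codimension $j$ of the whole intersection appears after exactly $j$ cuts. This proves (i) and (ii).

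If $\dim X=1$, then (iii) follows from the last two properties listed above. If $\dim X>1$, choose in each factor a coordinate that does not vanish on $X$, and cut $X$ by their product. This divisor is ample, so it meets every fibre of $X$ over the curve. Some component of the intersection therefore still projects onto the curve. Conclude by (i) and induction.
\end{proof}

\section{Tangencies}\label{S3}

Let $f\colon\R^n\to\R\cup\{+\infty\}$ be lower semi-continuous and let $S\subset\R^n$ be closed, both semi-algebraic, with $\operatorname{dom}f\cap S$ unbounded. As in \cite{LLP}, the critical set and the tangency variety are
\begin{align*}
\Sigma(f,S)&:=\{x\in\operatorname{dom}f\cap S\mid0\in\partial f(x)+N(x;S)\},\\
\Gamma(f,S)&:=\{x\in\operatorname{dom}f\cap S\mid0\in\partial f(x)+N(x;S)+\R x\}.
\end{align*}
Condition (QC) requires that $\partial^\infty f(x)\cap(-N(x;S))=\{0\}$ on $\operatorname{dom}f\cap S$. It holds if $f$ is locally Lipschitz, and also if $S=\R^n$.

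\begin{definition}\label{class}
Fix an integer $s\ge1$. The class $\mathcal P(d,H)$ consists of the pairs $(f,S)$ as above that satisfy (QC) and have the following description. Each of the sets $\gph f\subset\R^n_x\times\R_y$ and $S$ is a Boolean combination of sign conditions on at most $s$ polynomials. These have degree at most $d$ in $x$, degree at most $s$ in $y$, and integer coefficients of absolute value at most $H$.
\end{definition}

\begin{definition}
A \emph{branch} on an open interval $I\subset(0,+\infty)$ is a continuous function $g$ such that $g(t)\in f(\Gamma(f,S)\cap\Sp_t)$ for all $t\in I$. A number $R\ge1$ is \emph{separating} if, on every open interval in $(R,+\infty)$, each branch is constant or strictly monotone, and any two branches either coincide or have disjoint graphs. We write $R(f,S)$ for the infimum of the separating numbers.
\end{definition}

In \cite[Section 3]{LLP}, the part of $\Gamma(f,S)$ outside the ball of radius $R$ is split into pieces $\Gamma_k$. Each piece is trivial over $(R,+\infty)$, and $f$ is continuous on it. The value of $f$ on $\Gamma_k\cap\Sp_t$ is called $f_k(t)$, and $\lambda_k:=\lim_{t\to+\infty}f_k(t)$.

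\begin{lemma}\label{compare}
Every $R\ge1$ for which \cite[Lemmas 3.9(ii) and 3.10(i)]{LLP} hold is separating.
\end{lemma}

\begin{proof}
The $f_k$ are continuous by triviality. The two lemmas say that they are constant or strictly monotone, and that any two coincide or have disjoint graphs. Their graphs cover the graph of every branch beyond $R$. By connectedness, such a branch is a restriction of one $f_k$.
\end{proof}

The next proposition is the source of all our upper bounds. Its proof does not use (QC).

\begin{proposition}\label{curve}
Let $(f,S)\in\mathcal P(d,H)$. There is a nonzero squarefree $Q\in\Z[T,y]$, with no nonconstant factor in $\Z[T]$, such that
$$\deg_yQ\le Cd^\nu,\qquad\deg_TQ\le Cd^{\nu+1},\qquad m(Q)\le C\tau d^\nu,$$
and $Q(\|x\|^2,f(x))=0$ for all $x\in\Gamma(f,S)$ outside finitely many spheres. If $S=\R^n$, then $\nu$ may be replaced by $n-1$.
\end{proposition}

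\begin{proof}
We adjoin to $x$ the coordinate $T$ and the small equation $T=\sum x_i^2$. The factors containing $x$, $T$, and a second copy $x'$ of $x$ have weight $d$. All other factors have weight $1$.

Call an irreducible variety \emph{thin} if its image in the $(T,y)$-plane has dimension at most one. We shall find thin varieties of total size at most $Cd^{\nu+1}$ whose images contain the required points. This suffices. Indeed, we may discard those on which $T$ takes finitely many values, apply Lemma~\ref{size}(iii) to the others, and multiply the distinct polynomials obtained.

Let $G(x,y)$ and $K(x')$ range over the sums of squares given by Lemma~\ref{normal} for $\gph f$ and $S$, respectively. There are at most $2^s$ of each. We write the points of $B_G$ as $(x,y,[\xi'\!:\xi_0])$ with $\xi'\in\C^n$, and those of $B_K$ as $(x',[w])$. Both varieties are components of zero sets of moderate forms. Lemma~\ref{size} gives
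\begin{equation}\label{sizes}
\size B_G\le Cd^n,\qquad\size(B_K\times\C_y)\le Cd^n,\qquad\size(B_G\times B_K)\le Cd^{2n}.
\end{equation}
In the middle estimate, $x'$ plays the role of $x$.

Take $0\ne x\in\Gamma(f,S)$ and put $y=f(x)$. Choose $v\in\partial f(x)$ and $w\in N(x;S)$ with $v+w\in\R x$. By \eqref{graph} and Lemma~\ref{normal}, $(x,y,[v:-1])\in\Lambda_G$ for some $G$.

\emph{Case 1: $w\in\R x$.} Let $\mathcal X_1$ consist of the components of the sets $\Lambda_G\cap\{\xi'\wedge x=0\}$ on which neither $\xi_0$ nor $x$ vanishes identically. Their total size is at most $Cd^n$. On each of them $\xi'\cdot dx+\xi_0\,dy=0$ by Lemma~\ref{isotropy}. Hence $dy\wedge dT=0$, and they are thin. One of them contains our point. If $S=\R^n$, only this case occurs, which proves the last assertion.

From now on $w\wedge x\ne0$, and $(x,[w])\in\Lambda_K$ for some $K$. Let $Y$ be a component of $(B_G\times B_K)\cap\{x=x'\}$ that contains
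$$\zeta:=(x,y,[v:-1],x,[w]).$$

\emph{Case 2: $\dim Y\le\max\{n+1,2n-4\}$.} Since $\dim(B_G\times B_K)=2n+1$, the codimension of $Y$ is at least $\min\{n,5\}$. By \eqref{sizes} and Lemma~\ref{size}(ii), all such $Y$ together have size at most
$$Cd^{2n-\min\{n,5\}}=Cd^{\nu+1}.$$
Cut them by the moderate equations $G=K=0$ and $\xi'\wedge w\wedge x=0$. Keep the components on which neither $\xi_0$ nor $w\wedge x$ vanishes identically. One of these contains $\zeta$. On each of them, $\xi'$ is generically a combination of $w$ and $x$, while $w\cdot dx=0$ and $\xi'\cdot dx+\xi_0\,dy=0$ by Lemma~\ref{isotropy}. Thus $dy\wedge dT=0$, and they are thin.

\emph{Case 3: $\dim Y\ge\max\{n+2,2n-3\}$.} If $\nabla G$ did not vanish on $Y$, then $[\xi'\!:\xi_0]$ would be a rational function of $(x,y)$ on $Y$. This would give $\dim Y\le1+\dim B_K=n+1$. Likewise, if $\nabla K$ did not vanish on $Y$, then $\dim Y\le\dim B_G=n+1$. So both gradients vanish on $Y$. As $G$ and $K$ vanish at $\zeta$, they vanish on $Y$.

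Let $A\subset\Lambda_G$, $A'\subset\Lambda_K$ and $Z\subset\C^n$ be the closures of the images of $Y$. Then
\begin{equation}\label{dims}
2n-3\le\dim Y\le\dim A+\dim A'-\dim Z,
\end{equation}
where $\dim A\le n$ and $\dim A'\le n-1$. The finitely many $Y$ with $\dim Z=0$ account for finitely many points $x$, which we discard. Two possibilities remain.

Suppose that $\dim A=n$. By Lemma~\ref{isotropy}, $A=\Con(\widetilde Z)$, where $\widetilde Z\subset\C^{n+1}$ is the image of $A$, and $A'\subset\Con(Z)$. At a general point of $Y$, both $(\xi',\xi_0)$ and $(w,0)$ therefore vanish on the tangent space of $\widetilde Z$. So the projective line through them lies in the fibre of $A$. At $\zeta$ these two vectors are independent, so the same holds there by continuity. Thus $(x,y,[v+w:-1])\in\Lambda_G$. Since $v+w\in\R x$, this point lies on a member of $\mathcal X_1$.

Suppose that $\dim A<n$. Then \eqref{dims} forces $\dim A'=n-1$ and $\dim Z=1$. So $A'$ is a component of $\Lambda_K$ lying over a curve. The vertical line over $x$ meets $\gph f$ only at $(x,y)$. Hence one of the polynomials describing $\gph f$, say $E$, vanishes at $(x,y)$ but not on this whole line. The set $(Z\times\C)\cap\{E=0\}$ then has dimension at most one, so the components of $(A'\times\C)\cap\{E=0\}$ are thin. One of them lies over $(x,y)$. By \eqref{sizes} and Lemma~\ref{size}(i), all components obtained in this way have total size at most $Cd^n$.

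Since $n\le\nu+1$, the proof is complete.
\end{proof}

We now turn to the construction behind the nonsmooth lower bounds. It makes a hypersurface of very large degree visible to limiting normals and subgradients, although the data have small degree. Write
$$x=(u,\sigma,z)\in\R^m\times\R\times\R^r,\qquad n=m+1+r,\quad r\ge1,\qquad D:=d^{r+1}.$$

\begin{lemma}\label{hide}
Let $P\in\Z[u]$ have degree at most $3D$ in one variable $u_i$, and at most $2$ in each of the others. There are a closed set $S_P\supset\{\sigma\le0\}$ and a locally Lipschitz function $b_P$, vanishing on $\{\sigma\le0\}$, such that
$$(\lambda\nabla P(u),0,0)\in N\big((u,0,0);S_P\big)\quad(\lambda\in\R),$$
$$(\lambda\nabla P(u),0,0)\in\partial b_P(u,0,0)\quad(|\lambda|\le1)$$
whenever $P(u)=0$. The sets $S_P$ and $\gph b_P$ are described by at most $C$ integer polynomials, of degree at most $Cd$ in $x$ and at most $1$ in $y$, with coefficients at most $Cd^C\|P\|_1$. Here $C$ depends only on $n$.
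\end{lemma}

\begin{proof}
For $\theta\in\R^r$ put $\theta_0:=u_i$ and
$$F_j(u,\theta):=\theta_j-\theta_{j-1}^d\qquad(j=1,\dots,r).$$
The only solution of $F=0$ is $\theta(u):=(u_i^d,\dots,u_i^{d^r})$. Writing the exponents of $u_i$ in base $d$, we obtain a polynomial $g(u,\theta)$ of degree at most $Cd$, with the same coefficients as $P$, such that $g(u,\theta(u))=P(u)$.

The matrix $\partial_\theta F$ is triangular with ones on the diagonal. Hence
$$h:=g-(\partial_\theta g)(\partial_\theta F)^{-1}F$$
is an integer polynomial of degree at most $Cd$, with $\|h\|_1\le Cd^C\|P\|_1$. At $\theta=\theta(u)$ it satisfies
\begin{equation}\label{flat}
h=P(u),\qquad\partial_\theta h=0,\qquad\partial_uh=\nabla P(u).
\end{equation}
The third identity follows by differentiating the first and using the second.

For $\sigma>0$ we evaluate $F$ and $h$ at $(u,z/\sigma)$. Define
\begin{align*}
S_P&:=\{\sigma\le0\}\cup\{\sigma>0,\ F=0,\ h=0\},\\
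b_P&:=\min\{0,\ |h|+\|F\|^2-\sigma^4\}\qquad(\sigma>0),
\end{align*}
and $b_P:=0$ for $\sigma\le0$. The set $S_P$ is closed. Clearing the powers of $\sigma$ gives the asserted descriptions.

The function $b_P$ is continuous, since $|b_P|\le\sigma^4$. On the open set $\{b_P<0\}$ we have $\|F\|<\sigma^2$. On any bounded part of this set, the triangular form of $F$ shows that $\theta=z/\sigma$ is bounded and that $\theta-\theta(u)=O(\sigma^2)$. By \eqref{flat}, the derivatives of $h$ and $\|F\|^2$ with respect to $\theta$ are $O(\sigma^2)$ there. The derivatives of $\theta$ with respect to $(\sigma,z)$ are $O(1/\sigma)$. Thus $h$ and $\|F\|^2$ have bounded gradients in $x$ on this part. Since $b_P$ is continuous and vanishes outside $\{b_P<0\}$, it is locally Lipschitz on $\R^n$.

Let $P(u)=0$ and $x_\sigma:=(u,\sigma,\sigma\theta(u))$ with $\sigma>0$. Near $x_\sigma$, the polynomial $P$ vanishes on $S_P$. So each $(\lambda\nabla P(u),0,0)$ is a regular normal to $S_P$ at $x_\sigma$. For $|\lambda|\le1$ we have $b_P\ge\lambda h-\sigma^4$ near $x_\sigma$, with equality at $x_\sigma$. By \eqref{flat}, $(\lambda\nabla P(u),-4\sigma^3,0)$ is a regular subgradient of $b_P$ at $x_\sigma$. Let $\sigma\to0$.
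\end{proof}

\section{Results}\label{S4}

\subsection{An upper bound for the radius}

\begin{theorem}\label{upper}
For every $(f,S)\in\mathcal P(d,H)$,
\begin{align*}
\log R(f,S)&\le Cd^{2\nu}(d+\log H),\\
\log R(f+\delta_S,\R^n)&\le Cd^{2n-2}(d+\log H).
\end{align*}
\end{theorem}

\begin{proof}
Take $Q$ from Proposition~\ref{curve}. By continuity, $Q(t^2,g(t))=0$ along every branch $g$. Let $Q^*$ be the product of the irreducible factors of $Q$ that involve $T$. The resultants
$$\operatorname{Res}_y(Q,\partial_yQ)\qquad\text{and}\qquad\operatorname{Res}_y(Q^*,\partial_TQ^*)$$
are nonzero elements of $\Z[T]$. We omit a resultant if the corresponding polynomial is constant.

Mahler's inequality $\|Q\|_1\le2^{\deg_TQ+\deg_yQ}e^{m(Q)}$ gives $\log\|Q\|_1\le C\tau d^\nu$. The same bound holds for $Q^*$, because $m(Q^*)\le m(Q)$, and hence also for the derivatives. The Sylvester matrices have at most $Cd^\nu$ rows. So the coefficients of the resultants are at most $\exp(C\tau d^{2\nu})$ in absolute value, and by Cauchy's bound so are their roots.

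Beyond these roots, the real zeros of $Q(T,\cdot)$ are analytic functions of $T$ with disjoint graphs. Each is constant or has a nowhere vanishing derivative. Every branch is a restriction of one of them, with $T=t^2$. This proves the first estimate.

The graph of $f+\delta_S$ is described by at most $2s$ polynomials. The second estimate therefore follows in the same way from the last assertion of Proposition~\ref{curve}.
\end{proof}

Passing to $(f+\delta_S,\R^n)$ changes neither the optimal value, nor the solutions, nor the function
$$\psi(t):=\min_{x\in S\cap\Sp_t}f(x).$$
The new pair satisfies (QC), so the theorems of \cite{LLP} apply to it.

\subsection{The radius for polynomials}

The next theorem shows that the second estimate has the right order, even for the branch that gives the minimum.

\begin{theorem}\label{poly}
Let $n,d\ge2$, $H\ge10^5$ and $D:=d^{n-1}$. Put $z:=x_1x_2^d$ and
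\begin{align*}
E(x)&:=(z-1)^2(zx_n-1)^2+\sum_{i=2}^{n-1}(x_i-x_{i+1}^d)^2,\\
f(x)&:=x_n^2\big(1+H(1-zx_n)^2\big)+(1+\|x\|^2)E(x).
\end{align*}
The polynomial $f$ has degree $4d+8$ and does not attain its infimum $0$ on $\R^n$. Moreover,
$$R(f,\R^n)\ge t_1:=(H/600)^{D(D+1)/2},$$
and there is no continuous curve $x\colon[t_1,+\infty)\to\R^n$ such that $x(t)$ minimizes $f$ on $\Sp_t$ for every $t$.
\end{theorem}

\begin{proof}
Note that $t_1>2^{D+2}$ and $t_1>100$. Let $L:=\{f\le1/4,\ \|x\|\ge t_1\}$. Take $x\in L$ and put $t=\|x\|$. Then
$$|x_n|\le\tfrac12,\qquad|z-1|\,|zx_n-1|\le\tfrac1t,\qquad|x_i-x_{i+1}^d|\le\tfrac1t\quad(2\le i<n).$$
By downward induction, $|x_i|\le1/2$ for all $i\ge2$. Since $(zx_n-1)-x_n(z-1)=x_n-1$, one of $|z-1|$ and $|zx_n-1|$ is at least $1/3$. Hence $L$ is the union of the closed sets
$$L_0:=L\cap\{|z-1|\le3/\|x\|\},\qquad L_1:=L\cap\{|zx_n-1|\le3/\|x\|\}.$$
They are disjoint, because $|z|>3/2$ on $L_1$.

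In both cases $|z|\ge1/2$, so $|x_2|\ge(2t)^{-1/d}\ge2/t$. If $2\le i<n$ and $|x_i|\ge2/t$, then $|x_{i+1}|^d\ge|x_i|/2$, and therefore $|x_{i+1}|\ge|x_i|$. By induction these inequalities hold for all such $i$. They give
$$|x_n|^D\ge2^{-(d+\dots+d^{n-2})}|x_2|^d\ge2^{-D}|z|/t.$$
On $L_0$ we obtain $|x_n|\ge t^{-1/D}/4$, and there $|1-zx_n|\ge1/3$. On $L_1$ we have $|zx_n|\ge1/2$, and we obtain $|x_n|\ge t^{-1/(D+1)}/2$.

For $j=0,1$, consider the curve
$$x_1=a^{-D-j},\qquad x_i=a^{d^{n-i}}\quad(2\le i\le n),\qquad0<a\le\tfrac12.$$
On it $E=0$ and $\|x\|\le2x_1$. It meets each $\Sp_t$ with $t\ge t_1$ at a point where $a\le2t^{-1/(D+j)}$. At that point $f\le(1+H)a^2$ if $j=0$, and $f=a^2$ if $j=1$.

Put $\psi_j(t):=\min_{L_j\cap\Sp_t}f$. For $t\ge t_1$ we have shown that
\begin{equation}\label{two}
\tfrac H{144}\,t^{-2/D}\le\psi_0(t)\le8H\,t^{-2/D},\qquad
\tfrac14\,t^{-2/(D+1)}\le\psi_1(t)\le4\,t^{-2/(D+1)}.
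\end{equation}
Here the two curves do meet $L_0$ and $L_1$, since both upper bounds are at most $4800(H/600)^{-D}<1/4$.

A point realizing $\psi_j(t)$ has $f<1/4$, so $L_j$ contains a neighbourhood of it in $\{\|x\|\ge t_1\}$. It is thus a local minimizer on $\Sp_t$, and belongs to $\Gamma(f,\R^n)$. Moving it radially shows that $\psi_j$ is upper semi-continuous. Lower semi-continuity holds because $L_j$ is closed. So $\psi_0$ and $\psi_1$ are branches on $(t_1,+\infty)$, and $\psi=\min\{\psi_0,\psi_1\}$.

By \eqref{two},
$$\psi_1(t_1)\le4(H/600)^{-D}<\tfrac{600}{144}(H/600)^{-D}\le\psi_0(t_1),$$
whereas $\psi_0(t)<\psi_1(t)$ for large $t$. The two branches therefore meet beyond $t_1$ without coinciding. The minimizers on $\Sp_t$ lie in $L_1$ for $t=t_1$ and in $L_0$ for large $t$. No continuous curve in $L$ joins these two sets.

Finally, $\psi(t)\to0$. If $f(x)=0$, then $x_n=0$ and $E=0$. This gives $x_2=0$, hence $z=0$ and $E=1$, a contradiction.
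\end{proof}

In particular, for this polynomial the identity $\psi=f_k$ of \cite[Lemma 3.10(iii)]{LLP} cannot hold with $R<t_1$.

\subsection{The radius for nonsmooth problems}

\begin{theorem}\label{nonsmooth}
Let $n\ge5$, $d\ge2$, $H\ge4$ and $M:=d^{2n-6}$. There are a locally Lipschitz function $f\colon\R^n\to\R$ and a closed unbounded set $S$ such that
$$R(f,S)\ge(H/2)^{M(M-1)}.$$
The sets $\gph f$ and $S$ are described by at most $C$ integer polynomials, of degree at most $Cd$ in $x$ and at most $1$ in $y$, with coefficients at most $Cd^CH$. Here $C$ depends only on $n$.
\end{theorem}

\begin{proof}
We use Lemma~\ref{hide} with $m=3$ and $r=n-4$, so that $D=d^{n-3}$ and $M=D^2$. Put
\begin{align*}
P_1&:=(u_1-u_2^D)(u_1-u_2^{D+1}),\\
P_2&:=(u_2-u_3^D)\big(u_2-(-u_3)^{D-1}\big),\\
\varphi(u)&:=\max\{Hu_3,-u_3\}.
\end{align*}
Define $f:=\varphi+Hb_{P_1}$ and $S:=S_{P_2}$. The lemma gives the required description.

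Both $P_1$ and $P_2$ vanish on the two curves
$$\gamma_0(a):=(a^{M},a^D,a),\qquad\gamma_1(a):=(a^{M-1},a^{D-1},-a),\qquad a\ge2.$$
We claim that $(u,0,0)\in\Gamma(f,S)$ for each point $u=\gamma(a)$ of either curve. At $u$ we have
$$|\partial_1P_1|=u_2^{D+1}-u_2^D\ge1,\qquad\partial_1P_2=0,\qquad\partial_2P_2\ne0.$$
So $\nabla P_1$ and $\nabla P_2$ span the plane orthogonal to $\gamma'(a)$. The function $\varphi$ is linear near $u$. Put
$$\mu:=-\langle\nabla\varphi,\gamma'(a)\rangle/\langle u,\gamma'(a)\rangle.$$
Then $\nabla\varphi+\mu u$ is orthogonal to $\gamma'(a)$, and so
$$\nabla\varphi+\lambda\nabla P_1+\lambda'\nabla P_2+\mu u=0$$
for some $\lambda,\lambda'\in\R$. Now $|\langle\nabla\varphi,\gamma'(a)\rangle|\le H$ and $\langle u,\gamma'(a)\rangle\ge u_1$. The first coordinate of the equation therefore gives $|\lambda|\le|\mu|u_1\le H$. By Lemma~\ref{hide},
$$(\nabla\varphi+\lambda\nabla P_1,0,0)\in\partial f(u,0,0),\qquad(\lambda'\nabla P_2,0,0)\in N\big((u,0,0);S\big).$$
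This proves the claim.

The norm of $\gamma_j(a)$ increases with $a$ and lies between $a^{M-j}$ and $2a^{M-j}$. On the two curves, $f$ equals $Ha$ and $a$, respectively. We obtain branches $g_0,g_1$ on $(2^{M+1},+\infty)$ such that
$$H(t/2)^{1/M}\le g_0(t)\le Ht^{1/M},\qquad(t/2)^{1/(M-1)}\le g_1(t)\le t^{1/(M-1)}.$$
The number $t_1:=(H/2)^{M(M-1)}$ lies in their domain, and
$$g_1(t_1)/g_0(t_1)\le2^{1/M}/2<1.$$
On the other hand, $g_1/g_0\to+\infty$. So they meet beyond $t_1$ without coinciding.
\end{proof}

\begin{corollary}\label{main}
For each $n\ge2$ there are $s_0$ and $d_0$ such that, for $s\ge s_0$, $d\ge d_0$ and $H\ge2^d$,
\begin{align*}
c\,d^{2\nu}\log H&\le\sup_{\mathcal P(d,H)}\log R(f,S)\le C\,d^{2\nu}\log H,\\
c\,d^{2n-2}\log H&\le\sup_{\mathcal P(d,H)}\log R(f+\delta_S,\R^n)\le C\,d^{2n-2}\log H.
\end{align*}
The first lower bound is attained with $f$ locally Lipschitz, and the second with $f$ a polynomial and $S=\R^n$. Both are lower bounds for any radius used in \cite[Section 4]{LLP} for the corresponding pair.
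\end{corollary}

\begin{proof}
The upper bounds are those of Theorem~\ref{upper}. For the lower bounds, apply Theorems~\ref{poly} and~\ref{nonsmooth} with $\lfloor d/C_0\rfloor$ and $\lfloor\sqrt H\rfloor$ in place of $d$ and $H$, where $C_0=C_0(n)$ is large. For large $s$ and $d$, the resulting pairs lie in $\mathcal P(d,H)$. Theorem~\ref{poly} gives the second line, and also the first when $n\le5$. Theorem~\ref{nonsmooth} gives the first when $n\ge5$. The last assertion is Lemma~\ref{compare}.
\end{proof}

\subsection{The number of candidate values}

By \cite[Theorem 4.3]{LLP}, the optimal value is the least of the critical values and the limits $\lambda_k$. We now determine how many of these there can be.

\begin{theorem}\label{count}
Let $n\ge2$, and let $s$ and $d$ be sufficiently large in terms of $n$. Among the pairs in $\bigcup_H\mathcal P(d,H)$,
\begin{enumerate}
\item[(i)] the largest number of distinct $\lambda_k$ lies between $cd^\nu$ and $Cd^\nu$;
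\item[(ii)] the largest cardinality of $f(\Sigma(f,S))$ lies between $cd^{\max\{n,2n-4\}}$ and $Cd^{\max\{n,2n-4\}}$.
\end{enumerate}
The lower bounds are attained with $f$ locally Lipschitz. In {\rm(i)}, the lower bound is attained by finite limits of nonconstant functions $f_k$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} For large $t$, distinct limits $\lambda_k$ give distinct roots $f_k(t)$ of the polynomial $Q(t^2,\cdot)$ of Proposition~\ref{curve}. This proves the bound in (i). For (ii), add a variable on which $f$ and $S$ do not depend. The new tangency variety contains $\Sigma(f,S)\times\R$, so each critical value occurs on all large spheres. Apply Proposition~\ref{curve} in $n+1$ variables.

\emph{Lower bounds.} It suffices to use data of degree $O(d)$ and then rescale $d$. We first treat (ii), for all $n\ge1$. Let $q\in\Q[t]$ have degree less than $2d$ and satisfy $q(j)=j$ and $q'(j)=0$ for $j=0,\dots,d-1$. Then $\sum_id^{i-1}q(x_i)$ has at least $d^n$ critical values on $\R^n$.

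For $n\ge4$, use Lemma~\ref{hide} with $m=2$ and $r=n-3$, so that $D=d^{n-2}$. Put
$$P_i:=\prod_{j=0}^{D-1}(u_i-j),\qquad f:=u_1+Du_2+b_{P_1},\qquad S:=S_{P_2}.$$
Let $u\in\{0,\dots,D-1\}^2$. Since $|\partial_iP_i(u)|\ge1$, the lemma gives
$$(0,D,0,0)\in\partial f(u,0,0),\qquad(0,-D,0,0)\in N\big((u,0,0);S\big).$$
Hence $0,1,\dots,D^2-1$ are critical values, and $D^2=d^{2n-4}$.

For (i), take an example $(f_0,S_0)$ for (ii) in $n-1$ variables. It has at least $d^\nu$ critical values. Put
$$f(x):=f_0(x_1,\dots,x_{n-1})+\frac1{1+\|x\|^2},\qquad S:=S_0\times\R.$$
The gradient of the last term is a multiple of $x$, so $\Gamma(f,S)\supset\Sigma(f_0,S_0)\times\R$. Each critical value $\lambda$ of $f_0$ on $S_0$ thus gives a function $f_k(t)=\lambda+1/(1+t^2)$.
\end{proof}

\section{Examples}\label{S5}

\begin{example}
Take $n=6$, $d=2$ and $H=10^5$ in Theorem~\ref{poly}. With $z=x_1x_2^2$, we obtain the polynomial of degree $16$
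\begin{align*}
f={}&x_6^2\big(1+10^5(1-zx_6)^2\big)\\
&+(1+\|x\|^2)\Big((z-1)^2(zx_6-1)^2+\sum_{i=2}^5(x_i-x_{i+1}^2)^2\Big).
\end{align*}
Here $D=32$ and $t_1>10^{1173}$. At $t=t_1$, the minimum on the sphere is given by a branch of order $t^{-2/33}$. At infinity it is given by another branch, of order $t^{-1/16}$.
\end{example}

\begin{example}
Take $n=10$, $d=2$ and $H=4$ in Theorem~\ref{nonsmooth}. Then $D=128$ and $M=16384$. The objective is locally Lipschitz and piecewise rational, and $\Gamma(f,S)$ contains the curves
$$(a^{16384},a^{128},a,0,\dots,0)\qquad\text{and}\qquad(a^{16383},a^{127},-a,0,\dots,0),\qquad a\ge2.$$
The corresponding branches cross at a radius larger than $2^{268\,419\,072}$.
\end{example}

\end{document}
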